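# A Recursive Trust-Region Method with Nearly Linear Work for Approximate Equilibria in Finite-Strain Contact

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A body undergoing large deformations must neither penetrate its surroundings nor be turned inside out. In finite element models of rubber or soft tissue, the first requirement is expressed by bounds on the displacement. The second is enforced by a stored energy density that becomes infinite when an element collapses. This leads to the problem

$$u\in\mathcal B:\quad J(u)=\sum_{T\in\mathcal T}|T|\,W_T(I+\nabla u|_T)-\ell(u)=\min! \tag{M}$$

Here $\mathcal T$ is a mesh with $n$ elements, $\ell$ is a linear load, and $\mathcal B$ is defined by nodal bounds $\underline\varphi\le u\le\overline\varphi$. The densities $W_T$ are in general non-convex and may differ from element to element.

Groß and Krause [10] treat such a problem with a recursive multilevel trust-region method, building on [7, 8, 13], because globalized Newton steps tend to be heavily damped. They prove convergence to first-order critical points on a fixed mesh and report good performance on a contact problem for an Ogden material. This raises the question whether a globally convergent method for (M) can be proved to need work nearly proportional to $n$.

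The complexity bounds for recursive trust-region methods, from [8] to the recent work [1], do not answer this question, since they rest on a bound for the Hessian. For the barrier $-\ln\det F$ used in [10], an energy bound only gives $\det F\ge e^{-Cn}$. The theory for large deformation contact in [18] gives convergence without a rate, and the mesh-explicit estimates of [12, 14, 16] concern convex problems. The difficulty also appears in computations, where a few nearly flat elements can block the step of the whole mesh [20]. We know of no earlier nearly linear work bound for non-convex energies with such a barrier.

In this paper we prove one. We call $u$ *$\varepsilon$-critical* if its stress is within $\varepsilon$, in $L^1$, of a stress field that balances the loads on the mesh, where contact forces may act only at nodes within $\varepsilon$ of a bound. We use linear elements on nested quasi-uniform meshes. We start from an admissible iterate on whose level set the energy is bounded independently of the mesh. In place of a bounded Hessian we assume, with the normalization $W_T\ge1$,

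$$|D^2W_T|\le\Lambda^2W_T^2. \tag{1}$$

This admits exponential growth and barriers such as $|F^{-1}|^2$. The results are as follows.

- Under (1), an $\varepsilon$-critical point is computed in $O(\varepsilon^{-2}n\log^3n)$ operations, for arbitrary obstacles. All accepted iterates satisfy the bounds and have finite energy (Theorem 1).
- Under the same assumptions and at a fixed accuracy, a deterministic method that evaluates each density a bounded number of times per iteration needs $\Omega(\sqrt n)$ iterations in the worst case. This includes Newton's method with exact linear solves. The hard density is artificial (Theorem 2).
- For the logarithmic law of [10], which violates (1), $O(\varepsilon^{-4}n\log^3n)$ operations suffice if the initial principal stretches are at least $\varepsilon$. In this case the stress is taken at a deformation gradient within $\varepsilon$ of the computed one. The two agree on every element with no principal stretch below $\varepsilon$ (Theorem 3).

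These are statements about approximate critical points, not about minimizers.

The method recurses over the elements rather than over the meshes. All mesh levels move simultaneously, each within an $\ell^\infty$ trust region proportional to its mesh size. An element with energy density $w$ is evaluated about $w$ times per cycle. The energy bound therefore also bounds the work, however stiff individual elements become.

Several ingredients are known. We use the multilevel generating system of [9], coarse constraints in the spirit of [6], and Tai's minimum interpolation [16]. Elementwise trust regions go back to [4] and elementwise time steps appear in [11]. Extra work on local nonlinearities is the idea of nonlinear preconditioning [3]. Descent in the Lipschitz norm is studied in [5], and multiscale estimates of the dual norm are used in [15]. Condition (1) is related to the generalized smoothness of [19], and the lower bound adapts the hidden valley argument of Vavasis [17].

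## 2 The Multilevel Setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polyhedron. Let $\mathcal T_0,\dots,\mathcal T_j=\mathcal T$ be nested, conforming, uniformly shape regular simplicial meshes, with element diameters comparable to $2^{-k}$ on level $k$. The Dirichlet boundary $\Gamma_D$ is a non-empty union of closed boundary faces of $\mathcal T_0$. Constants $C,c,c_1,c_2$ depend only on $\Omega$, $\Gamma_D$ and the mesh regularity constants. In particular, $j=O(\log n)$ and $\tau:=\min_{T\in\mathcal T}|T|\ge c/n$.

Let $V$ be the space of continuous, piecewise affine vector fields on $\mathcal T$ that vanish on $\Gamma_D$. The initial iterate $u_0$ is continuous and piecewise affine and carries the Dirichlet data. The set $\mathcal B$ consists of those $u\in u_0+V$ that satisfy the bounds componentwise at all vertices outside $\Gamma_D$. Infinite bounds are allowed. We write

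$$F_T(u)=I+\nabla u|_T,\qquad P_T(u)=DW_T(F_T(u))$$

for the deformation gradient and the first Piola–Kirchhoff stress. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the spectral norm. For piecewise constant matrix fields, $\|P\|_1=\sum_T|T||P_T|$ and $\|P\|_\infty=\max_T|P_T|$.

Throughout, $0<\varepsilon\le1$. For $u\in\mathcal B$, let $\mathcal C_\varepsilon(u)$ be the cone of all $s\in V$ such that, at each free vertex $x$,

$$s_i(x)\ge0\ \text{ if }\ u_i(x)-\underline\varphi_i(x)\le\varepsilon,\qquad s_i(x)\le0\ \text{ if }\ \overline\varphi_i(x)-u_i(x)\le\varepsilon .$$

For a piecewise constant stress field $P$ we define

$$\chi_\varepsilon(u,P)=\max\Big\{\ell(s)-\int_\Omega P:\nabla s\ \Big|\ s\in\mathcal C_\varepsilon(u),\ \|\nabla s\|_\infty\le1\Big\}.$$

We call $u$ **$\varepsilon$-critical** if $\chi_\varepsilon(u,P(u))\le\varepsilon$. By convex duality, this is the condition described in the introduction. Clearly

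$$|\chi_\varepsilon(u,P)-\chi_\varepsilon(u,Q)|\le\|P-Q\|_1. \tag{2}$$

Let $\lambda_{k,p}$ be the hat function of a vertex $p$ of $\mathcal T_k$, and let $\omega_{k,p}$ be the set of vertices of $\mathcal T$ at which it is positive. Corrections are built from the *generators*

$$b_a=2^{-k}\lambda_{k,p}\,e_i,\qquad a=(k,p,i),\quad 0\le k\le j,\quad p\notin\Gamma_D,\quad 1\le i\le d.$$

At most $d(d+1)(j+1)$ generators are non-zero on any $T\in\mathcal T$. With some $c_1\ge1$ we have, pointwise,

$$\sum_a|\nabla b_a|\le S:=c_1(j+1),\qquad \sum_a(b_a)_i<2. \tag{3}$$

Fix $u\in\mathcal B$ and a radius $\Delta>0$. The index $a=(k,p,i)$ is *blocked upwards* if $\overline\varphi_i(x)-u_i(x)\le2\Delta$ for some $x\in\omega_{k,p}$. It is *blocked downwards* if $u_i(x)-\underline\varphi_i(x)\le2\Delta$ for some such $x$. The trust region $\mathcal R(u,\Delta)$ consists of all $u+\sum_a\theta_ab_a$ with $|\theta_a|\le\Delta$, where $\theta_a\le0$ if $a$ is blocked upwards and $\theta_a\ge0$ if $a$ is blocked downwards.

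A stress field $P$ defines a linear model. Its gradient $g$, its steepest admissible direction $v$ and its rate of decrease $\pi$ are

$$g_a=\int_\Omega P:\nabla b_a-\ell(b_a),\qquad
v_a=\begin{cases}1& g_a<0,\ a\text{ not blocked upwards}\\ -1& g_a>0,\ a\text{ not blocked downwards}\\ 0&\text{otherwise}\end{cases}\qquad \pi=-\sum_ag_av_a. \tag{4}$$

**Lemma 1.** *There is a constant $c_2$ such that, for $\Delta\le\varepsilon/4$, every $\tilde u\in\mathcal R(u,\Delta)$ belongs to $\mathcal B$ and satisfies $\chi_\varepsilon(\tilde u,P)\le c_2\pi$ for all $P$.*

*Proof.* By (3), each nodal component of $\tilde u-u$ is smaller than $2\Delta$ in modulus. If a gap of $u$ is at most $2\Delta$, every generator that could reduce it is blocked. Hence $\tilde u\in\mathcal B$.

Let $s\in\mathcal C_\varepsilon(\tilde u)$ with $\|\nabla s\|_\infty\le1$, and let $z$ be the nodal interpolant of $\max\{s_i,0\}$. Its differences along edges are bounded by those of $s_i$. Thus $|\nabla z|\le C$ and, since $z$ vanishes on $\Gamma_D$, also $0\le z\le C$. Let $z_k$ be piecewise affine on $\mathcal T_k$ with $z_k(p)=\min_{\omega_{k,p}}z$, and put $z_{-1}=0$. Then $z_j=z$, and all $z_k$ vanish on $\Gamma_D$.

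If $\lambda_{k-1,q}(p)>0$, then $\omega_{k,p}\subset\omega_{k-1,q}$, because $\lambda_{k-1,q}\ge\lambda_{k-1,q}(p)\lambda_{k,p}$. Hence $0\le z_k(p)-z_{k-1}(q)\le C2^{-k}$. Averaging with the weights $\lambda_{k-1,q}(p)$ gives

$$0\le(z_k-z_{k-1})(p)\le\min\{c_22^{-k},\,z_k(p)\},$$

and this also holds for $k=0$. Therefore $ze_i=\sum_a\alpha_a^+b_a$ with $\alpha^+_{(k,p,i)}=2^k(z_k-z_{k-1})(p)\in[0,c_2]$.

If $a=(k,p,i)$ is blocked upwards, some $x\in\omega_{k,p}$ has $\overline\varphi_i(x)-\tilde u_i(x)\le4\Delta\le\varepsilon$. Then $z(x)=0$, so $\alpha_a^+=0$. Treating all components and their negative parts in the same way, we obtain $s=\sum_a(\alpha_a^+-\alpha_a^-)b_a$, where $\alpha_a^-\in[0,c_2]$ vanishes if $a$ is blocked downwards. Consequently

$$\ell(s)-\int_\Omega P:\nabla s=-\sum_a(\alpha_a^+-\alpha_a^-)g_a\le c_2\sum_a|g_a||v_a|=c_2\pi.\qquad\square$$

## 3 Trust-Region Recursion over the Elements

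A cycle starts at $u$ and follows a piecewise linear path

$$u(t)=u+\sum_a\theta_a(t)b_a,\qquad\dot\theta=v,\qquad 0\le t\le\Delta.$$

The blocked indices are fixed during the cycle, so the path stays in $\mathcal R(u,\Delta)$. The direction $v$ is given by (4), where $P_T$ is the stress *stored* at the most recent evaluation of $T$.

Algorithm 1 decides when elements are evaluated. A call of depth $m$ receives a set $\mathcal A$ of elements and covers a time interval of length $2^{-m}\Delta$. It works on the model

$$\sum_{T\in\mathcal A}|T|\,W_T(F_T(\cdot))+\sum_{T\notin\mathcal A}|T|\,P_T:F_T(\cdot)-\ell(\cdot).$$

Like the coarse models of [10, 13], this is a cheaper energy plus a linear term. Elements with energy density above $2^m$ are passed on to two calls with half the radius.

```
Recursive Step, Input: A, m

for each T in A {
    evaluate w_T = W_T(F_T(u(t))) and store P_T = DW_T(F_T(u(t)))
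    update g, v, π according to (4)
}
A' = { T in A : w_T > 2^m }
if (A' is not empty)
    call Algorithm 1 with A', m+1 twice in succession
else if (π ≤ η)
    stop the whole cycle
otherwise
    θ = θ + 2^(-m) Δ v,   pred = pred + 2^(-m) Δ π,   t = t + 2^(-m) Δ
```

Algorithm 1: Recursive Step

A cycle is *completed* if it reaches $t=\Delta$, and *stopped* if it ends through the test $\pi\le\eta$. It is *aborted* as soon as an evaluation gives $w_T=\infty$ or the number of evaluations exceeds $9E/\tau$. Here $E$ is the energy bound from (A1) below. Algorithm 2 accepts or rejects whole cycles. It does not need to know $\Lambda$.

```
Trust-Region Iteration, Input: u_0, E, ε

u = u_0,   Δ = ε/4,   η = ε/(1 + c_2)
repeat {
    determine the blocked indices for u and Δ
    t = 0,  θ = 0,  P = 0,  pred = 0;  initialize g, v, π by (4)
    call Algorithm 1 with all elements and m = 0;  u⁺ = u(t)
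    if (stopped and J(u⁺) ≤ J(u) and ‖P − P(u⁺)‖₁ ≤ η)
        return u⁺
    else if (completed and (J(u) − J(u⁺))/pred ≥ 1/2)
        u = u⁺
    otherwise
        Δ = Δ/2
}
```

Algorithm 2: Trust-Region Iteration

### 3.1 Complexity of Reaching First-Order Critical Points

The analysis uses two assumptions.

(A1) We have $u_0\in\mathcal B$ and $J(u_0)<\infty$. A number $E\ge1$ is given such that every $u$ in the level set $\mathcal L=\{u\in\mathcal B\mid J(u)\le J(u_0)\}$ satisfies
$$\sum_T|T|\,W_T(F_T(u))\le E,\qquad J(u_0)-J(u)\le E.$$

(A2) Each $W_T:\mathbb R^{d\times d}\to[1,\infty]$ is continuous. On the open set where it is finite, it is $C^2$ and satisfies (1) with some $\Lambda\ge1$, where $|D^2W|=\max_{|H|=1}|D^2W[H,H]|$.

By Young's inequality, $E$ can be chosen independently of the mesh if the initial stored energy is bounded, $W_T(F)$ dominates a fixed multiple of $|F|^p$ with $p>1$, and $\ell$ is bounded in the dual of $W^{1,p}$. On a single element, the assumptions still allow a density of order $n$ and a Hessian of order $n^2$. We count exact arithmetic operations, and evaluations of a density and its gradient, at unit cost.

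**Lemma 2.** *Under* (A2)*, the function $W_T^{-1/2}$, taken to be zero where $W_T=\infty$, is Lipschitz continuous on $\mathbb R^{d\times d}$ with constant $\Lambda$.*

*Proof.* Let $w=W_T(F)<\infty$ and $q=|DW_T(F)|>0$. Put $y(t)=W_T(F-tDW_T(F)/q)$ and $t_1=q/(\Lambda w)^2$. Initially $y$ decreases. As long as $y\le w$, we have $y''\le\Lambda^2w^2$ and hence

$$y(t)\le w-qt+\tfrac12\Lambda^2w^2t^2 .$$

The right-hand side is less than $w$ on $(0,t_1]$, so by continuity the estimate holds up to $t_1$. From $y(t_1)\ge0$ we get $q^2\le2\Lambda^2w^3$. Thus $|D(W_T^{-1/2})|\le\Lambda$ wherever $W_T^{-1/2}$ is positive. Since this function is continuous and non-negative, the claim follows. □

**Lemma 3.** *Let* (A1) *and* (A2) *hold, let $u\in\mathcal L$, and let*

$$\Delta\le\Delta_*:=\frac{\eta}{16\Lambda^2S^2E}.$$

*Then the cycle is not aborted, and Algorithm 2 either accepts or returns $u^+$.*

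*Proof.* We first run the cycle without the limit on evaluations, and then show that the limit is respected. Note that $\Lambda S\Delta\le1/16$. By (3), each $F_T(u(t))$ moves with speed at most $S$.

*Accuracy of the stored stresses.* Consider a time $t_0$ at which a call finds $\mathcal A'=\emptyset$, and suppose $u(t_0)\in\mathcal L$. The sets of the active calls form a decreasing chain starting with $\mathcal T$. Hence each $T$ was last evaluated, at some time $t_T$, by a call that is still active and did not pass it on. If this call has depth $m$, then $w_T\le2^m$, so its interval has length at most $\Delta/w_T$.

At $t_0$, and throughout the following step if there is one, $F_T(u(t))$ therefore lies in the ball of radius $S\Delta/w_T$ around $F_T(u(t_T))$. On this ball, Lemma 2 gives

$$|W_T^{-1/2}-w_T^{-1/2}|\le\frac1{16w_T}\le\frac{w_T^{-1/2}}{16},\qquad\text{so that}\qquad\frac{w_T}2\le W_T\le2w_T .$$

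Applied at $t_0$, the lower bound and (A1) yield $\sum_T|T|w_T\le2E$. The upper bound and (1) yield $|P_T(u(t))-P_T|\le4\Lambda^2S\Delta\,w_T$. Summing over $T$,

$$\|P(u(t))-P\|_1\le8\Lambda^2S\Delta E\le\frac{\eta}{2S}. \tag{5}$$

*Descent.* If a step is taken, then $\pi>\eta$. During the step, (3) and (5) give

$$\frac{d}{dt}J(u(t))=-\pi+\int_\Omega\big(P(u(t))-P\big):\sum_av_a\nabla b_a\le-\pi+\frac\eta2\le-\frac\pi2. \tag{6}$$

By Lemma 1 and induction over the steps, the path stays in $\mathcal L$. Every evaluation thus gives $w_T\le E/\tau$, so the depth is bounded and the cycle is finite. If it is completed, integrating (6) gives $J(u)-J(u^+)\ge\mathrm{pred}/2$. If it is stopped, (5) and (6) show that $u^+$ passes the tests for returning.

*Number of evaluations.* If the cycle is stopped, extend $u(t)$ as a constant up to $t=\Delta$. Write $y_T(t)=W_T(F_T(u(t)))$. Suppose that a call of depth $m$ passes $T$ on. By Lemma 2, throughout the interval of that call,

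$$y_T^{-1/2}<2^{-m/2}+\tfrac1{16}2^{-m},\qquad\text{hence}\qquad y_T>2^{m-1}.$$

The intervals of calls of equal depth do not overlap. So the number of times that $T$ is passed on is at most

$$\sum_{m\ge0}\frac{2^m}{\Delta}\,\big|\{t\in[0,\Delta]\mid y_T(t)>2^{m-1}\}\big|\le\frac4\Delta\int_0^\Delta y_T\,dt .$$

The element is evaluated once at depth zero and at most twice for each time it is passed on. Since $y_T\ge1$, the total number of evaluations is at most

$$\frac9\Delta\int_0^\Delta\sum_Ty_T\,dt\le\frac{9}{\tau\Delta}\int_0^\Delta\sum_T|T|\,y_T\,dt\le\frac{9E}\tau.\qquad\square$$

**Theorem 1.** *Let* (A1) *and* (A2) *hold. Then all accepted iterates of Algorithm 2 lie in $\mathcal L$, and it returns an $\varepsilon$-critical point in $\mathcal L$ after at most $C\Lambda^2E^2(j+1)^2\varepsilon^{-2}$ cycles. Each cycle needs at most $CEn$ element evaluations and $CEn(j+1)$ operations. The total work is at most*

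$$C\Lambda^2E^3\,\varepsilon^{-2}\,n\,(j+1)^3 .$$

*Proof.* Accepted and returned points lie in $\mathcal B$ by Lemma 1, and in $\mathcal L$ by the tests of Algorithm 2. For a returned point, (2) and Lemma 1 give

$$\chi_\varepsilon(u^+,P(u^+))\le c_2\pi+\eta\le(c_2+1)\eta=\varepsilon.$$

The initial radius exceeds $\Delta_*$. By Lemma 3, the radius is halved only while $\Delta>\Delta_*$. Hence $\Delta>\Delta_*/2$ throughout, and there are at most $\log_2(1/\Delta_*)$ rejected cycles. An accepted cycle lowers $J$ by at least $\mathrm{pred}/2\ge\eta\Delta_*/4$. By (A1), there are at most

$$\frac{4E}{\eta\Delta_*}=\frac{64\Lambda^2S^2E^2}{\eta^2}$$

accepted cycles. This proves termination and the bound on the number of cycles.

Every cycle, whether accepted or not, performs at most $CEn$ evaluations, including those for the final tests. Each call evaluates at least one element, so the same bound holds for the number of steps.

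We do not update the whole vector $\theta$ in a step. For each $a$ we store the last time $t_a$ at which $v_a$ changed, together with $\theta_a(t_a)$. Then $\theta_a(t)=\theta_a(t_a)+(t-t_a)v_a$ is available on demand, and a step only changes $t$ and $\mathrm{pred}$. Computing $F_T(u(t))$ involves the $O(j+1)$ generators that are non-zero on $T$. A new value of $P_T$ changes $g_a$, $v_a$ and their contributions to $\pi$ only for these generators. Each evaluation therefore costs $O(j+1)$ operations.

Finally, the blocked indices, the numbers $\ell(b_a)$ and the nodal values of $u^+$ are obtained in $O(n(j+1))$ operations by a loop over the vertices of $\mathcal T$. □

### 3.2 A Lower Bound on the Number of Sweeps

A cycle may evaluate one element very often. We now show that this cannot be avoided under (A1) and (A2). Consider any deterministic method that accesses the densities through queries $(T,F)$, each answered by the value and all existing derivatives of $W_T$ at $F$. All other computations are free.

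**Theorem 2.** *There are constants $\varepsilon_0>0$ and $\Lambda_0,E_0\ge1$, independent of $j$, such that the following holds for all large $j$. If a method of this kind returns an $\varepsilon_0$-critical point for every problem satisfying* (A1) *and* (A2) *with $E_0$ and $\Lambda_0$, then on one of these problems it queries a single element at least $c\sqrt n$ times.*

*Proof.* Choose an element $T_*$ with no vertex on $\Gamma_D$. Put $N=1/|T_*|$, $M=\lfloor\sqrt N\rfloor$ and $X=40M+1$.

*A family of valleys.* Let $A(t)=\sqrt{1+t^2}$. Let $\psi$ be smooth and even, with $\psi(0)=1$, $\psi'<0$ on $(0,1)$, and $\psi=0$ on $[1,\infty)$. Choose $\delta_0$ such that $\delta_0|\psi'|\ge1$ wherever $1/20\le\psi\le1/2$. Let $\delta$ be smooth, equal to $\delta_0$ on $(-\infty,-2]$ and constant on $[X+1,\infty)$, with $0\le\delta'\le4$, $|\delta''|\le C$, and $\delta'=4$ on $[-1,X]$. For smooth $\gamma$ with $0\le\gamma'\le1$, $|\gamma''|\le C$ and $\gamma=0$ on $(-\infty,2]$, define

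$$f_\gamma(x,y)=A(x)+\tfrac14A(y)-\delta(x)\,\psi(y-\gamma(x)).$$

Then $f_\gamma\ge-CM$ and $|D^2f_\gamma|\le CM$. We claim that

$$|\nabla f_\gamma|\ge c\quad\text{outside}\quad Z_\gamma=\{(x,y)\mid x>X,\ |y-\gamma(x)|<1\}. \tag{7}$$

For $x\le-1$, and for $x>X$ outside $Z_\gamma$, we have $|\partial_xf_\gamma|\ge1/\sqrt2$. For $-1\le x\le X$ we use

$$\partial_yf_\gamma=\tfrac14A'(y)-\delta\psi',\qquad e:=\partial_xf_\gamma+\gamma'\partial_yf_\gamma=A'(x)+\tfrac14\gamma'A'(y)-4\psi .$$

There are four cases.

- If $\psi\ge1/2$, then $e\le-3/4$.
- If $1/20\le\psi\le1/2$, then $|\partial_yf_\gamma|\ge3/4$.
- If $\psi\le1/20$ and $x\ge1$, then $e\ge1/\sqrt2-1/4-1/5>1/4$.
- If $\psi\le1/20$ and $|x|\le1$, then $\gamma=0$ and $|y|$ is bounded away from zero. The two terms of $\partial_yf_\gamma$ do not have opposite signs, so $|\partial_yf_\gamma|\ge|A'(y)|/4\ge c$.

This proves (7).

*The finite element problem.* Take $u_0=0$, $\ell=0$, no bounds, and $W_T\equiv1$ for $T\ne T_*$. Put

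$$W_{T_*}(F)=N\Big(C_0+\frac1Mf_\gamma(z(F))\Big),\qquad z(F)=M\,(F_{11}-1,\,F_{12}),$$

where the absolute constant $C_0$ makes the bracket at least one. Then $|D^2W_{T_*}|\le CNM^2\le CW_{T_*}^2$ and $J(0)\le C$. So (A1) and (A2) hold with constants independent of $j$ and $\gamma$.

For every matrix $H$ with $|H|=1$ there is $s\in V$ with $\nabla s|_{T_*}=H$ and $\|\nabla s\|_\infty\le C$. Hence $\chi_\varepsilon(u,P(u))\ge c|\nabla f_\gamma(z(F_{T_*}(u)))|$. By (7), for a small constant $\varepsilon_0$, every $\varepsilon_0$-critical point satisfies $z(F_{T_*}(u))\in Z_\gamma$.

*Hiding the valley.* Consider the horizontal lines $H_\nu=\{y=10\nu\}$ and the diagonal lines $G_\mu=\{y=x-10\mu\}$, with integers $\mu,\nu\ge0$. A point *marks* a line if its vertical distance from it is at most $2$. Each point marks at most one line of each family.

Start with the path $\Gamma_0=H_0$ and $\mu_0=\nu_0=0$. Let $z_i$ be the point corresponding to the $i$-th query to $T_*$. Choose the smallest $\mu_i>\mu_{i-1}$ and $\nu_i>\nu_{i-1}$ such that $G_{\mu_i}$ and $H_{\nu_i}$ are not marked by $z_1,\dots,z_i$. The path $\Gamma_i$ follows $\Gamma_{i-1}$ up to $x=\xi_i:=10(\mu_i+\nu_{i-1})$, climbs along $G_{\mu_i}$ to $H_{\nu_i}$, and stays on that line. Regard $\Gamma_i$ as a function of $x$, and let $\gamma_i$ be its convolution with a fixed mollifier supported in $[-1/2,1/2]$. Then $\gamma_i$ is admissible and $|\gamma_i-\Gamma_i|\le1/2$. We answer the query using $f_{\gamma_i}$.

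This is consistent with all earlier answers. Indeed, $\gamma_i=\gamma_{i-1}$ for $x\le\xi_i-1/2$. A point with $x\ge\xi_i-1$ within vertical distance $1$ of either graph marks one of $H_{\nu_{i-1}}$, $G_{\mu_i}$, $H_{\nu_i}$. No earlier query does so. Hence $f_{\gamma_i}=f_{\gamma_{i-1}}$ near $z_1,\dots,z_{i-1}$.

Every skipped index is marked, so $\mu_i,\nu_i\le2i$. For $i\le M$ it follows that $\gamma_i=10\nu_i$ on $[X,\infty)$. All points of $Z_{\gamma_i}$ then mark $H_{\nu_i}$, so $z_i\notin Z_{\gamma_i}$.

If the method returned after $i-1<M$ queries to $T_*$, we could treat its output as $z_i$. That output would not be $\varepsilon_0$-critical for the problem given by $\gamma_i$. The method therefore makes at least $M\ge c\sqrt n$ such queries on the problem given by $\gamma_M$. □

On this class, a deterministic method that uses only full assemblies of $J$ and its derivatives thus performs $\Omega(n^{3/2})$ element evaluations in the worst case, whatever its globalization and linear solver. A deterministic V-cycle that evaluates each $W_T$ a bounded number of times per level needs $\Omega(\sqrt n/\log n)$ cycles. Algorithm 2 solves the same problems in $O(n\log^3n)$ operations.

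## 4 Examples from Non-Linear Elasticity

From now on, $W_T(F)=\infty$ for $\det F\le0$. We consider the following condition.

(A2′) On $\{\det F>0\}$, each $W_T$ is $C^2$ and at least one. With some $\Lambda\ge1$,
$$|D^2W_T(F)|\le\Lambda^2\,W_T(F)\big(W_T(F)+\|F^{-1}\|^2\big).$$

After adding a constant, this holds for positive combinations of $|F|^p$, $|\operatorname{cof}F|^q$, $(\det F)^{-s}$, $|F^{-1}|^2$, $(\ln\det F)^2$ and $e^{|F|^2}$. If $W_T$ also dominates a fixed multiple of $\|F^{-1}\|^2$, then (A2) holds and Theorem 1 applies directly. Examples are $|F|^2+|F^{-1}|^2$ and the polyconvex density $1+|F|^2+|\operatorname{cof}F|^4+(\det F)^{-4}$.

The Ogden law of [10] has a much weaker barrier. With $G=\frac12(F^TF-I)$, it reads

$$W(F)=a\operatorname{tr}G+b(\operatorname{tr}G)^2+c\operatorname{tr}(G^2)-\kappa\ln\det F. \tag{8}$$

In three dimensions its polynomial part grows like $|F|^4$ if $c>0$ and $c+3b>0$. This is the case for the values $b=-66$, $c=236$, $\kappa=100$ used there. After adding a constant, (8) then satisfies the following condition with $p=4$.

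(A3) $W_T=U_T-\kappa_T\ln\det$ with $U_T\in C^2(\mathbb R^{d\times d})$. For some $K\ge1$ and $p>1$,
$$0<\kappa_T\le K,\qquad |D^2U_T(F)|\le K(1+|F|)^p,\qquad W_T(F)\ge\max\{1,(1+|F|)^p/K\}.$$

Condition (A3) implies (A2′) with $\Lambda=K$.

For weak barriers we treat collapse like contact and allow a reaction within distance $\varepsilon$ of it. Let $F=Q_1\operatorname{diag}(\sigma_i)Q_2$ be a singular value decomposition, so that the $\sigma_i$ are the principal stretches. Put

$$\Psi(F)=\sum_{i=1}^d\beta(\sigma_i),\qquad\beta(\sigma)=\big(\varepsilon^2/\sigma^2-1\big)_+^3 .$$

The stress $D\Psi(F)=Q_1\operatorname{diag}(\beta'(\sigma_i))Q_2$ is compressive and acts only in principal directions with $\sigma_i<\varepsilon$.

**Theorem 3.** *Let* (A1) *and* (A2′) *hold, and let all principal stretches of all $F_T(u_0)$ be at least $\varepsilon$. Apply Algorithm 2 to the densities $W_T+\Psi$, with $2E$ in place of $E$. After at most*

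$$C\Lambda^2E^3\,\varepsilon^{-4}\,n\,(j+1)^3$$

*operations it returns a point $u\in\mathcal L$ with $\det F_T(u)>0$ for all $T$ and*

$$\chi_\varepsilon\big(u,\,P(u)+D\Psi(F(u))\big)\le\varepsilon. \tag{9}$$

*In particular, $u$ is $\varepsilon$-critical for* (M) *if it has no principal stretch below $\varepsilon$.*

*If* (A3) *holds, there are in every case matrices $\tilde F_T$ with $\det\tilde F_T>0$ such that*

$$\|\tilde F_T-F_T(u)\|\le\varepsilon,\qquad\chi_\varepsilon\big(u,(DW_T(\tilde F_T))_T\big)\le(1+2K^2E)\,\varepsilon. \tag{10}$$

*Moreover, $\tilde F_T=F_T(u)$ whenever $F_T(u)$ has no principal stretch below $\varepsilon$.*

*Proof.* We verify the assumptions of Theorem 1 for $\widehat W_T=W_T+\Psi$.

Write $\Psi(F)=\operatorname{tr}h(Y)$ with $h(t)=(t-1)_+^3$ and $Y=\varepsilon^2F^{-1}F^{-T}$. Let $\zeta=\max\{1,\varepsilon^2\|F^{-1}\|^2\}$. Then $\zeta^3\le4(1+\Psi)\le4\widehat W_T$. Differentiating the inverse gives

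$$|DY[H]|\le2\zeta\|F^{-1}\||H|,\qquad|D^2Y[H,H]|\le6\zeta\|F^{-1}\|^2|H|^2.$$

The gradient of $\operatorname{tr}h$ on symmetric matrices is $h'(Y)$, and $|h'(Y)|\le3\sqrt d\,\zeta^2$. Since $h'$ is $C^1$, so is the map $Y\mapsto h'(Y)$. In an eigenbasis of $Y$, its derivative is entrywise multiplication by the divided differences of $h'$ at the eigenvalues [2, Sect. V.3]. These are bounded by $6\zeta$. Thus $\Psi$ is $C^2$ and

$$|D^2\Psi|\le C\zeta^3\|F^{-1}\|^2\le C\varepsilon^{-2}\zeta^4\le C\varepsilon^{-2}\widehat W_T^2 .$$

By (A2′), also $|D^2W_T|\le\Lambda^2W_T(W_T+\varepsilon^{-2}\zeta)\le C\Lambda^2\varepsilon^{-2}\widehat W_T^2$. Furthermore, $\Psi(F)\to\infty$ when $F$ approaches a singular matrix. Hence $\widehat W_T$ satisfies (A2) with $C\Lambda/\varepsilon$ in place of $\Lambda$.

Let $\widehat J=J+\int_\Omega\Psi$. By assumption, $\widehat J(u_0)=J(u_0)$. If $u\in\mathcal B$ and $\widehat J(u)\le\widehat J(u_0)$, then $u\in\mathcal L$ and $\int_\Omega\Psi\le J(u_0)-J(u)\le E$. So $\widehat J$ satisfies (A1) with $2E$. Theorem 1 now gives the work bound and (9).

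Finally, assume (A3). For $F=F_T(u)=Q_1\operatorname{diag}(\sigma_i)Q_2$ define

$$\tilde F_T=Q_1\operatorname{diag}(\tilde\sigma_i)Q_2,\qquad\frac1{\tilde\sigma_i}=\frac1{\sigma_i}-\frac{\beta'(\sigma_i)}{\kappa_T}.$$

Since $\beta'\le0$, we have $0<\tilde\sigma_i\le\sigma_i$, with equality if $\sigma_i\ge\varepsilon$. Hence $\det\tilde F_T>0$ and $\|\tilde F_T-F\|\le\varepsilon$. By construction, $-\kappa_T\tilde F_T^{-T}=-\kappa_TF^{-T}+D\Psi(F)$. All matrices on the segment from $F$ to $\tilde F_T$ have Frobenius norm at most $|F|$. Therefore

$$\big|DW_T(\tilde F_T)-DW_T(F)-D\Psi(F)\big|=\big|DU_T(\tilde F_T)-DU_T(F)\big|\le\sqrt d\,\varepsilon K(1+|F|)^p\le2K^2\varepsilon\,W_T(F).$$

Multiplying by $|T|$, summing, and using (A1), (2) and (9) gives (10). □

Theorem 3 covers the law (8) with the parameters of [10], on the meshes of Section 2, for arbitrary nodal bounds and any dead load in the dual of $W^{1,4}$. The undeformed state can serve as initial iterate whenever it is admissible. For this law we have not proved a nearly linear bound for the unperturbed stress when stretches below $\varepsilon$ occur. We also do not know whether the logarithmic factors in Theorems 1 and 3 can be removed.
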